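# L-PASSO with a Least-Squares Pilot: Continuity without Convexity, and an Exact Trade-off between Bias and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-stage L-PASSO is least squares with the penalty $\zeta\sum_j\log(1+|\beta_j|/\tau_j)$, where the scales $\tau_j$ are computed from a pilot fit. A small scale makes the objective nonconvex, and for a fixed penalty nonconvexity forces the estimator to jump. We ask whether the whole procedure, pilot included, is continuous in the response, and we answer the question for every linear pilot and every design of full column rank. Only the least-squares pilot, up to rescaling of its coordinates, can give continuity. With that pilot, the estimator is continuous if and only if the objective is convex at $2^p$ particular responses. The objective then has a single stationary point at every response, although its concavity is unbounded. For scales proportional to the pilot, the criterion reduces to one design constant $\chi\ge1$. This constant determines how much bias can be removed without jumps, and it gives the exact Lipschitz constants of L-PASSO and of the adaptive LASSO. For Gaussian designs we find two sharp thresholds for uniqueness of the stationary point, at $p\asymp\sqrt n$ for the worst response and at $p\asymp n/\log n$ for a typical one.

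## 1. Introduction

The fitted values of the LASSO (Tibshirani, 1996) are a 1-Lipschitz function of the response, at the cost of biased coefficients. Subset selection avoids the shrinkage, but a small change in the data can change its fit abruptly (Breiman, 1996). Fan and Li (2001) therefore asked for penalties that reduce bias and preserve continuity. For a penalty fixed in advance, the limit is known: with a full-rank design, the minimizer is unique and continuous in the response exactly when the objective is strictly convex (Zhang, 2010; see Wang, 2010, for general proximal maps).

We consider the two-stage L-PASSO estimator of Ghosh, Gupta and Ghosh (2026), cited below as GGG:

$$\widehat\beta\in\arg\min_{\beta\in\mathbb R^p}\Big\{\frac1{2n}\|y-X\beta\|^2+\zeta\sum_{j=1}^p\log\Big(1+\frac{|\beta_j|}{\tau_j}\Big)\Big\},\qquad \tau_j=|\tilde\beta_j|^\gamma. \tag{1}$$

Here $\tilde\beta$ is a pilot estimator. GGG show that for $\gamma=1$ this estimator halves the asymptotic bias of the adaptive LASSO (Zou, 2006). They also show that, for a fixed weight with $\tau_j^2<\zeta$, the thresholding rule jumps. Under their tuning, every irrelevant input has such a weight with probability tending to one.

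The weights are not fixed, however. They are computed from $y$ and move with it. So does the two-stage estimator actually jump, and must the reduction in bias be paid for in stability?

**Contributions.**

1. *Orthogonal design (Section 3).* With the least-squares pilot $b$ and $\gamma=1$, the estimator is $\operatorname{sign}(b_j)\sqrt{(b_j^2-\zeta)_+}$, which does not jump.
2. *The pilot (Section 4).* Every linear pilot that is not a coordinatewise multiple of least squares produces jumps, at every tuning.
3. *Continuity without convexity (Section 5), the main result.* With the least-squares pilot, continuity, uniqueness of the global minimizer and uniqueness of the stationary point are each equivalent to convexity at $2^p$ responses (Theorem 5.3). When the criterion holds strictly, reweighted $\ell_1$ minimization is a global contraction.
4. *Bias and stability (Section 6).* With $\tau_j=a|b_j|$, continuity holds exactly when $a\ge\chi$. For $a>\chi$ the Lipschitz constant is $(1+\chi)/(1-\chi/a)$, and that of the adaptive LASSO is $1+\chi$. The bias can be halved continuously only in orthogonal designs.
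5. *High dimensions (Section 7).* For Gaussian designs, put $c_a=(a-1)^2/(2a)$. The stationary point is unique for all responses up to $p^2\sim\pi c_an$, and for a typical response up to $p\log n\sim c_an$. Beyond the second threshold there can be $2^{n^\nu}$ local minimizers, for some $\nu>0$.

**Relation to convexity-based theory.** The usual guarantees of a unique stationary point bound the concavity of the penalty by an eigenvalue, or a restricted eigenvalue, of the design (Zhang, 2010; Selesnick and Bayram, 2014; Loh and Wainwright, 2017; Yüzbaşı, 2026). In (1) the concavity is $\zeta/\min_j\tau_j^2$, which is unbounded. Theorem 7.4 of GGG allows small weights, but it concerns only the global minimizer and needs a strong signal. Our criterion makes no assumption on the response, covers all stationary points, and is necessary as well as sufficient.

**Closely related work.** Theorem 5.3 is a two-stage counterpart of the equivalence in Zhang (2010). Scaling a penalty by the least-squares fit to obtain a stable selector goes back to the garrote of Breiman (1995). The square-root rule is known in wavelet estimation as hyperbolic shrinkage (Vidakovic, 1999). Our proofs borrow three ideas. The extreme-point argument in Lemma 5.2 comes from reverse convex programming (Hillestad and Jacobsen, 1980). For $\gamma=1$, the $2^p$ responses correspond to the diagonal scalings of Marshall and Olkin (1968). Section 7.1 uses a leave-one-predictor-out argument, as in El Karoui et al. (2013).

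**General Notation.** $\widehat\Sigma=X^\top X/n$ is positive definite, except in Corollary 7.3. We write $b=(X^\top X)^{-1}X^\top y$, $\langle v,v'\rangle_X=v^\top\widehat\Sigma v'$ and $\|v\|_X^2=\langle v,v\rangle_X$. Unmarked norms are Euclidean or spectral. Absolute values, squares and inequalities of vectors are taken coordinatewise. We put $\rho_\tau(t)=\log(1+|t|/\tau)$, and a zero scale forces a zero coefficient.

## 2. The estimator and its structure

Up to an additive constant, the objective in (1) is

$$Q(\beta)=\tfrac12\|\beta-b\|_X^2+\zeta\sum_j\rho_{\tau_j}(\beta_j).$$

**Definition 2.1** (Least-squares pilot)**.** Given $\gamma,\zeta>0$ and multipliers $a_j>0$, let $Q_b$ be $Q$ with $\tau_j=\tau_j(b)=a_j|b_j|^\gamma$. L-PASSO with a least-squares pilot is any global minimizer of $Q_b$. The choice in GGG is $a_j=1$.

For a candidate $\beta$, write $d=b-\beta$ for its shrinkage and $g=\widehat\Sigma d=X^\top(y-X\beta)/n$ for its residual correlations. Given scales $w\ge0$, let $\mathcal L(b,w)$ be the weighted LASSO fit, which minimizes $\frac12\|\beta-b\|_X^2+\zeta\sum_j|\beta_j|/w_j$. It is characterized by

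$$|g_j|\,w_j\le\zeta,\qquad\text{and}\qquad g_jw_j=\zeta\operatorname{sign}(\beta_j)\ \text{ if }\beta_j\ne0. \tag{2}$$

The adaptive LASSO is $\mathcal L(b,\tau)$. We call $\beta$ a *stationary point* of $Q$ if (2) holds with $w=\tau+|\beta|$.

We use three facts from Propositions 2.2 and 2.7 of GGG. A global minimizer exists. Every local minimizer is stationary. If $\lambda_{\min}(\widehat\Sigma)>\zeta/\min_j\tau_j^2$, there is only one stationary point.

**Lemma 2.2** (Comparison)**.** *Let $\beta=\mathcal L(b,w)$ and $\beta'=\mathcal L(b',w')$ have residual correlations $g$ and $g'$, and put $\Delta=\beta-\beta'$. Then*

$$\|\Delta\|_X^2=\langle\Delta,b-b'\rangle_X+\sum_j(g_j'-g_j)\Delta_j, \tag{3}$$

$$(g'_j-g_j)\Delta_j\le\zeta^{-1}|g_jg'_j|\,|\Delta_j|\,|w_j-w'_j|. \tag{4}$$

*If the left side of (4) is positive, then $|g_j|\ne|g_j'|$. The last two claims use (2) only at coordinate $j$.*

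*Proof.* Identity (3) follows from $g'-g=\widehat\Sigma\Delta-\widehat\Sigma(b-b')$.

Suppose the left side of (4) is positive. After exchanging the two fits and reversing signs if necessary, $\beta_j\ge|\beta_j'|$. Then $\Delta_j>0$ and $\beta_j>0$, so $g_j'>g_j>0$. By (2), $\zeta/g_j=w_j$ and $\zeta/g'_j\ge w'_j$. Hence $g_j'-g_j\le g_jg'_j(w_j-w'_j)/\zeta$. □

## 3. The solution under orthogonal design

For $a\ge1$, let $\Gamma$ be the odd function with

$$\Gamma(x)=\begin{cases}x,&0\le x\le a^{-1/2},\\[2pt] \tfrac12\Big[(1+a)x-\sqrt{(1+a)^2x^2-4}\Big],&x>a^{-1/2}.\end{cases}$$

It is continuous. On $[0,\infty)$ it rises to $a^{-1/2}$ and then decreases to zero.

**Proposition 3.1** (Two-stage thresholding rule)**.** *If $\widehat\Sigma=I$, $\gamma=1$ and $a_j=a\ge1$, then $\widehat\beta_j=b_j-\sqrt\zeta\,\Gamma(b_j/\sqrt\zeta)$. For $a=1$ this is $\operatorname{sign}(b_j)\sqrt{(b_j^2-\zeta)_+}$.*

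*Proof.* By scaling and symmetry, take $\zeta=1$ and $b_j=x>0$. The minimizer is nonnegative. For $t>0$, the derivative of the scalar objective has the sign of $t^2+(a-1)xt+1-ax^2$, which increases with $t$. So the minimizer is zero if $ax^2\le1$. Otherwise it is the positive root, which is $x-\Gamma(x)$. □

The scalar objective is nonconvex when $0<|b_j|<\sqrt\zeta/a$. But the input does not enter until $|b_j|=\sqrt{\zeta/a}$, and by then its weight is large enough to make the objective convex.

## 4. The choice of pilot

**Proposition 4.1** (Other linear pilots jump)**.** *Let each $\tilde\beta_j$ be a nonzero linear function of $y$. Suppose that, for some $\gamma,\zeta>0$, a global minimizer of (1) can be chosen continuously in $y\in\mathbb R^n$. Then each $\tilde\beta_j$ is a constant multiple of $b_j$.*

*Proof.* Fix $j$ and put $t_j=(\zeta/\widehat\Sigma_{jj})^{1/2}$. If $\widehat\beta_j\neq0$, the second-order condition in that coordinate gives $\tau_j+|\widehat\beta_j|\ge t_j$. So on the slab $U=\{y:\tau_j<t_j/2\}$, either $\widehat\beta_j=0$ or $|\widehat\beta_j|>t_j/2$. The slab is connected and contains $y=0$. By continuity, $\widehat\beta_j=0$ throughout $U$.

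If $\tilde\beta_j$ is not a multiple of $b_j$, there is $y_0$ with $\tilde\beta_j(y_0)=0$ and $b_j(y_0)\ne0$. Choose $y_1\in U$ at which no pilot coordinate vanishes, and let $y=y_1+ty_0$, which stays in $U$. For large $t$ all weights are bounded away from zero, so $Q(b)=O(\log t)$. Any $\beta$ with $\beta_j=0$ has $Q(\beta)\ge\lambda_{\min}(\widehat\Sigma)b_j^2/2$, which is of order $t^2$. Hence $\widehat\beta_j\ne0$ for large $t$, a contradiction. □

*Remark* 4.2. Marginal and ridge pilots therefore give jumps in every nonorthogonal design. The cause is the tolerance studied in Section 6 of GGG: a large coefficient survives a tiny weight, and so it cannot leave the model gradually. Among linear pilots, only those of Definition 2.1 remain to be studied.

## 5. Continuity without convexity

Call $d\in\mathbb R^p$ a *corner* if it has no zero entry and

$$(\widehat\Sigma d)_j=\frac{\zeta\operatorname{sign}(d_j)}{a_j|d_j|^\gamma},\qquad j=1,\dots,p. \tag{5}$$

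When $b$ is a corner, $\beta=0$ is stationary and all $p$ inputs are on the point of entering together.

**Lemma 5.1.** *Each open orthant contains exactly one corner.*

*Proof.* The corners are the critical points of

$$\tfrac12\|d\|_X^2-\sum_j\frac{\zeta}{a_j}\int_1^{|d_j|}t^{-\gamma}\,dt.$$

On an orthant this function is strictly convex and grows quadratically. Its derivative in $|d_j|$ tends to $-\infty$ as $|d_j|\to0$. So it has an interior minimizer and no other critical point. □

Let $\Theta$ be the smallest number such that

$$\operatorname{diag}\big((\widehat\Sigma d)^2\big)\preceq\zeta\,\Theta\,\widehat\Sigma \tag{6}$$

for every corner $d$. At a corner, $|(\widehat\Sigma d)_j|=\zeta/\tau_j(d)$. So $\Theta\le1$ says that $\widehat\Sigma\succeq\zeta\operatorname{diag}(\tau_j^{-2})$, which is the condition for $Q_b$ to be convex, whenever $b$ is one of the $2^p$ corners.

The next lemma confines the shrinkage to a polytope that does not depend on the response.

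**Lemma 5.2** (Shrinkage polytope)**.** *Let $\beta=\mathcal L(b,w)$ with $w\ge\tau(b)$. Then $b-\beta$ lies in the convex hull of the corners. Consequently*

$$\sum_jg_j^2z_j^2\le\zeta\,\Theta\,\|z\|_X^2\qquad\text{for all }z\in\mathbb R^p. \tag{7}$$

*Proof.* *A constraint free of $b$.* Define

$$\mathcal F=\big\{d:\ a_j|d_j|^\gamma\operatorname{sign}(d_j)\,(\widehat\Sigma d)_j\le\zeta\ \text{ for all }j\big\}.$$

We claim that $d=b-\beta\in\mathcal F$. The $j$th inequality is trivial unless $d_jg_j>0$. In that case $\beta_j$ is zero or has the sign of $d_j$, so $|b_j|=|d_j|+|\beta_j|\ge|d_j|$. Then $a_j|d_j|^\gamma|g_j|\le w_j|g_j|\le\zeta$.

*Compactness.* The set $\mathcal F$ is closed. For $d\in\mathcal F$, the product $d_j(\widehat\Sigma d)_j$ is at most $\zeta|d_j|/a_j$ if $|d_j|\ge1$, and at most $|(\widehat\Sigma d)_j|$ otherwise. Summing gives $\|d\|_X^2\le C\|d\|$ for a constant $C$, so $\mathcal F$ is bounded.

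*Extreme points.* Let $d\in\mathcal F$ not be a corner, so that fewer than $p$ of the inequalities are equalities. Suppose the $j$th is an equality, and put $s_j=\operatorname{sign}(d_j)\neq0$. Near $d$, that inequality fails only on the set

$$\big\{v:\ s_jv_j>0,\ \ s_j(\widehat\Sigma v)_j>\zeta a_j^{-1}(s_jv_j)^{-\gamma}\big\}.$$

This set is open and convex, because $t\mapsto t^{-\gamma}$ is convex, and it does not contain $d$. So some hyperplane through $d$ misses it.

We obtain fewer than $p$ hyperplanes, and their intersection contains a line through $d$. A short segment of that line, centered at $d$, also satisfies the strict inequalities. It therefore lies in $\mathcal F$, and $d$ is not an extreme point of $\operatorname{conv}\mathcal F$.

The compact convex set $\operatorname{conv}\mathcal F$ is the hull of its extreme points, and these belong to $\mathcal F$. Hence it is the hull of the corners.

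*The bound.* For each $z$, the function $d\mapsto\sum_j(\widehat\Sigma d)_j^2z_j^2$ is convex. So (6) extends from the corners to their hull. □

**Theorem 5.3** (Exact criterion)**.** *Fix $X$, $\gamma$, $\zeta$ and the multipliers. The following are equivalent.*

*(a) $\Theta\le1$.*

*(b) For every $y$, $Q_b$ has exactly one stationary point.*

*(c) For every $y$, $Q_b$ has exactly one global minimizer.*

*(d) A global minimizer can be chosen continuously in $y$.*

*Proof.* *(a) implies (b), and hence (c).* Let $\beta\neq\beta'$ be stationary for the same $b$. Their scales $w=\tau+|\beta|$ and $w'=\tau+|\beta'|$ satisfy $|w-w'|\le|\Delta|$. By (3), the set $J=\{j:(g'_j-g_j)\Delta_j>0\}$ is nonempty, and $|g_j|\ne|g'_j|$ on $J$. Then (3), (4) and (7) give

$$\|\Delta\|_X^2\le\frac1\zeta\sum_{j\in J}|g_jg_j'|\Delta_j^2<\frac1{2\zeta}\sum_{j\in J}\big(g_j^2+g_j'^2\big)\Delta_j^2\le\Theta\|\Delta\|_X^2,$$

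which contradicts (a).

*(a) implies (d).* Let $b^k\to b$. The corresponding stationary points are bounded, by Lemma 5.2. Condition (2) passes to the limit, so each accumulation point is stationary for $Q_b$. By (b), it is the global minimizer.

*Each of (c) and (d) implies (a).* Fix a corner $d^*$, with signs $s$ and open orthant $O$. Under either hypothesis there is a global minimizer $\widehat\beta(b)$ that is continuous on $O$. Under (c) this holds because $Q_b(\beta)$ is jointly continuous there and its minimizers are locally bounded. Put $\widehat d(b)=b-\widehat\beta(b)$.

We parametrize stationary points by their shrinkage. Consider the open set

$$\mathcal O=\big\{d\in O:\ 0<s_j(\widehat\Sigma d)_j<\zeta/(a_j|d_j|^\gamma)\ \text{ for all }j\big\}.$$

For $d\in\mathcal O$, the equation

$$a_j(|d_j|+t_j)^\gamma+t_j=\zeta/|(\widehat\Sigma d)_j|$$

has a unique root $t_j>0$, which is continuous in $d$. Define $B(d)_j=d_j+s_jt_j$. Then $B(d)-d$ is a stationary point of $Q_{B(d)}$. Let

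$$\mathcal G=\{d\in\mathcal O:\ \widehat d(B(d))=d\}.$$

By continuity, $\mathcal G$ is closed in $\mathcal O$.

It is also open. Indeed, $\mathcal U=\{b\in O:\widehat d(b)\in\mathcal O,\ \widehat\beta(b)\in O\}$ is open, and stationarity gives $B(\widehat d(b))=b$ on $\mathcal U$. So $\widehat d$ is continuous and injective on $\mathcal U$, with image $\mathcal G$. By Brouwer's invariance of domain theorem, this image is open.

The segment $\{td^*:0<t<1\}$ lies in $\mathcal O$. As $t\to0$, every entry of $|B(td^*)|$ tends to infinity, and so does every weight. For small $t$ the stationary point is therefore unique, and $td^*\in\mathcal G$. By connectedness, the whole segment lies in $\mathcal G$.

Thus $B(td^*)-td^*$ is a global minimizer with no zero entry, for every $t\in(0,1)$. The Hessian there is $\widehat\Sigma-\zeta^{-1}t^2\operatorname{diag}((\widehat\Sigma d^*)^2)$, and it must be positive semidefinite. Letting $t\to1$ gives (a), since the corner was arbitrary. □

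**Corollary 5.4** (Three regimes)**.** *Let $a_j=a$, and let $\chi_\gamma$ be the value of $\Theta$ at $a=\zeta=1$. Then*

$$\Theta=\chi_\gamma\,a^{-2/(1+\gamma)}\,\zeta^{(1-\gamma)/(1+\gamma)}.$$

*So for $\gamma<1$ the estimator is continuous exactly when $\zeta$ is at most a critical value. For $\gamma>1$ it is continuous exactly when $\zeta$ is at least a critical value. For $\gamma=1$ the answer does not depend on $\zeta$.*

*Proof.* By (5), the corners are proportional to $(\zeta/a)^{1/(1+\gamma)}$. Substitute this in (6). □

The oracle theory of GGG has $p$ fixed, $\widehat\Sigma$ converging to a positive definite limit, and $\zeta\to0$. In that setting, every $\gamma<1$ eventually gives a single stationary point for all responses, and every $\gamma>1$ eventually gives jumps.

**Computation.** Reweighted $\ell_1$ minimization (Candès, Wakin and Boyd, 2008; Zou and Li, 2008) iterates the map $\mathcal T(\alpha)=\mathcal L(b,\tau+|\alpha|)$. Its fixed points are the stationary points of $Q_b$.

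**Proposition 5.5** (Global contraction)**.** *For all $y$, $\alpha$ and $\alpha'$, we have $\|\mathcal T(\alpha)-\mathcal T(\alpha')\|_X\le\Theta\|\alpha-\alpha'\|_X$. If $\Theta<1$, the iteration converges geometrically to the global minimizer from every starting point.*

*Proof.* For two fits covered by Lemma 5.2, (7) and the Cauchy–Schwarz inequality give

$$\zeta^{-1}\sum_j|g_jg'_j|\,|z_j|\,|z'_j|\le\Theta\,\|z\|_X\|z'\|_X. \tag{8}$$

Apply (3), (4) and (8) with $b=b'$ and $|w-w'|\le|\alpha-\alpha'|$. □

## 6. Bias and stability

From now on $\gamma=1$ and $\tau_j=a|b_j|$. The corners are $\sqrt{\zeta/a}\,u$, where $u$ runs over the $2^p$ solutions of

$$u_j(\widehat\Sigma u)_j=1,\qquad j=1,\dots,p. \tag{9}$$

Equivalently, $\operatorname{diag}(u)\,\widehat\Sigma\operatorname{diag}(u)$ has unit row sums. We have $\Theta=\chi/a$, where

$$\chi=\chi(\widehat\Sigma)=\max_u\ \frac1{\lambda_{\min}\big(\operatorname{diag}(u)\,\widehat\Sigma\operatorname{diag}(u)\big)}.$$

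So the estimator is continuous if and only if $a\ge\chi$. Rescaling the columns of $X$ does not change $\chi$.

**Proposition 6.1** (The constant $\chi$)**.** *Let $\widehat\Sigma$ have unit diagonal and $p\ge2$.*

*(a) If $\varrho=\max_{j\ne k}|\widehat\Sigma_{jk}|$, then $\chi\ge(1+\varrho)/(1-\varrho)$, with equality when $p=2$. Moreover, $\chi=1$ if and only if $\widehat\Sigma=I$.*

*(b) $\chi\le p/\lambda_{\min}(\widehat\Sigma)$.*

*(c) If $\mu=\max_j\sum_{k\ne j}|\widehat\Sigma_{jk}|<1$, then $\chi\le(1+\mu)^2/(1-\mu)^2$.*

*Proof.* (a) For $p=2$ the solutions of (9) are, up to sign, $(1,\pm1)/(1\pm\widehat\Sigma_{12})^{1/2}$. This gives the stated value. A corner for a subset of the columns, padded with zeros, lies in $\mathcal F$ and so satisfies (6). Taking the principal submatrix shows that deleting columns cannot increase $\chi$. Finally, $\chi(I)=1$ directly from (9).

(b) By (6), $\chi\le\max_u\|\widehat\Sigma u\|_\infty^2/\lambda_{\min}(\widehat\Sigma)$. Also $(\widehat\Sigma u)_j^2\le u^\top\widehat\Sigma u=p$.

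(c) At the largest entry of $|u|$, (9) gives $(1-\mu)\|u\|_\infty^2\le1$. Now use $\|\widehat\Sigma u\|_\infty\le(1+\mu)\|u\|_\infty$ and $\lambda_{\min}(\widehat\Sigma)\ge1-\mu$ in the first bound of (b). □

**Theorem 6.2** (Exact Lipschitz constants)**.** *For every $\zeta>0$, the smallest Lipschitz constant of $y\mapsto X\widehat\beta(y)$ is*

$$1+\chi\quad\text{for the adaptive LASSO},\qquad\qquad\frac{1+\chi}{1-\chi/a}\quad\text{for L-PASSO with }a>\chi.$$

*Proof.* Put $\iota=0$ for the adaptive LASSO and $\iota=1$ for L-PASSO. Each estimator is the unique solution of (2) with $w=a|b|+\iota|\beta|$. Since $Xb$ is the projection of $y$ onto the column space, it suffices to find the Lipschitz constant of $b\mapsto\widehat\beta$ in the norm $\|\cdot\|_X$.

*Upper bound.* We have $|w-w'|\le a|b-b'|+\iota|\Delta|$. Then (3), (4) and (8) give

$$\|\Delta\|_X\le(1+a\Theta)\|b-b'\|_X+\iota\Theta\|\Delta\|_X.$$

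Substituting $\Theta=\chi/a$ gives the stated constants.

*Lower bound.* Let $d^*$ be a corner that attains $\Theta$. For $0<t<1$ put

$$\beta=\frac{a(t^{-1}-t)}{a+\iota}\,d^*,\qquad b=\beta+td^*.$$

Both vectors have the signs of $d^*$. They satisfy $(\widehat\Sigma(b-\beta))_j=\zeta/(ab_j+\iota\beta_j)$, which is (2) on that orthant.

Let $K=\operatorname{diag}(g^2)/\zeta$. The largest eigenvalue of $\widehat\Sigma^{-1}K$ is $t^2\chi/a$, so $\widehat\Sigma-\iota K$ is invertible. By the implicit function theorem, the estimator is differentiable at $b$, with Jacobian $(\widehat\Sigma-\iota K)^{-1}(\widehat\Sigma+aK)$. This matrix has the eigenvalue $(1+t^2\chi)/(1-\iota t^2\chi/a)$. Let $t\to1$. □

*Remark* 6.3 (How much bias can be removed). In Theorem 5.1 and Proposition 5.2 of GGG, the asymptotic bias is linear in the slopes of the penalty at the true coefficients. With $\tau_j=a|b_j|$, the same computation gives L-PASSO $a/(1+a)$ times the bias of the adaptive LASSO with the same weights. The smallest ratio compatible with continuity is therefore $\chi/(1+\chi)$. In other words, the removable fraction of the bias is the reciprocal of the Lipschitz constant of the adaptive LASSO.

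For two inputs with absolute correlation $\varrho$, the smallest ratio is $(1+\varrho)/2$. The choice $a=1$, which halves the bias, is continuous if and only if the columns of $X$ are orthogonal.

## 7. High dimensions

**Assumption 7.1.** The entries of $X$ are independent standard normal variables, $\gamma=1$, and $a>1$ is fixed. Put $c_a=(a-1)^2/(2a)$ and $W=\widehat\Sigma-I$.

We use the following bound (Davidson and Szarek, 2001). For $m\ge p$, all singular values of an $m\times p$ standard normal matrix lie within $\sqrt p+t$ of $\sqrt m$, except with probability at most $2e^{-t^2/2}$.

**Theorem 7.2** (All responses)**.** *Under Assumption 7.1, if $p=o(n)$, then*

$$\chi=(1+o_p(1))\,\frac{\big(p+\sqrt{p^2+2\pi n}\,\big)^2}{2\pi n}.$$

*Hence the probability that L-PASSO is continuous in $y$ tends to one if $\limsup p^2/n<\pi c_a$, and to zero if $\liminf p^2/n>\pi c_a$.*

*Proof.* Since $\|W\|=O_p(\sqrt{p/n})=o_p(1)$, we have $\chi=(1+o_p(1))\max_u\|\widehat\Sigma u\|_\infty^2$.

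Let $G(h)=\frac12(h+\sqrt{h^2+4})$, which is increasing and 1-Lipschitz with $G(0)=1$. Take a solution $u$ of (9) with signs $s$, and put $h=Wu$. The equation $u_j(u_j+h_j)=1$ gives

$$|(\widehat\Sigma u)_j|=G(s_jh_j),\qquad|u_j|=G(-s_jh_j).$$

So $\|u-s\|\le\|h\|$. Since $\|u\|_X^2=p$, it follows that

$$\|h-Ws\|\le\|W\|^2\|u\|=o_p(p/\sqrt n),$$

uniformly in $u$. Every sign vector occurs, so

$$\max_u\max_js_jh_j=\max_j\Big(W_{jj}+\sum_{k\ne j}|W_{jk}|\Big)+o_p(p/\sqrt n).$$

Given $X_j$, the entries $W_{jk}$ with $k\ne j$ are independent $N(0,\|X_j\|^2/n^2)$. Gaussian concentration and a union bound show that the right side is $\sqrt{2/\pi}\,p/\sqrt n+o_p(1+p/\sqrt n)$. Applying $G^2$ gives the formula. The threshold follows because $G(h)^2\le a$ exactly when $h\le(a-1)/\sqrt a$. □

For $\sqrt n\ll p\ll n$, the Lipschitz constant of the adaptive LASSO is thus asymptotic to $2p^2/(\pi n)$, although the condition number of the design tends to one.

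**Corollary 7.3** (Screening and refitting)**.** *Under Assumption 7.1, let $p\ge2$ be arbitrary and $k^2\log p=o(n)$. Take as pilot the least-squares fit on a set $T$ of at most $k$ inputs, with zeros elsewhere, and put $\tau_j=a|\tilde\beta_j|$. With probability tending to one, $Q$ has exactly one local minimizer, simultaneously for all $T$, $y$ and $\zeta$.*

*Proof.* The problem is that of Definition 2.1 for the design $X_T$. The largest sample correlation between two columns is $O_p(\sqrt{\log p/n})$. By Proposition 6.1(c), $\chi(\widehat\Sigma_{TT})\le1+o_p(1)$ uniformly in $T$. Apply Theorem 5.3. □

### 7.1. *A typical response*

The worst response in Theorem 7.2 has signs matched to one row of $W$. A response drawn from the linear model allows a much larger dimension.

**Theorem 7.4** (Typical responses)**.** *Under Assumption 7.1, let $y=X\beta^*+\varepsilon$, where $\beta^*$ is deterministic and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. Suppose that $p\log n/n\to c<\infty$.*

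*(a) If $c<c_a$, then for every sequence $\beta^*$, with probability tending to one, $Q_b$ has exactly one stationary point for every $\zeta>0$, and this point is continuous in $\zeta$.*

*(b) If $c>c_a$, there are $\nu>0$ and sequences $\beta^*$ and $\zeta$ for which, with probability tending to one, $Q_b$ has at least $2^{n^\nu}$ local minimizers.*

*(c) For any given sequence $\beta^*$ with $o(p)$ nonzero entries, the same dichotomy holds with $c_a$ replaced by $c_a/(aM_a)$. Here $M_a=\sup_{v>0}\mathbb E\,\Gamma(v\xi)^2$, with $\xi\sim N(0,1)$.*

In the sparse case, with $c>0$ and $\zeta\asymp\sigma^2/n$, the concavity $\zeta/\min_j\tau_j^2$ is of order $p^2$. So the theorem concerns objectives that are far from convex.

By scale equivariance we take $\sigma=1$. For each $\zeta$ we divide $b$ and $\beta$ by $\sqrt\zeta$. The tuning parameter becomes 1 and the pilot becomes $x=x(\zeta)=b/\sqrt\zeta$. Write $d=x-\beta$ and $h=Wd$, so that $g=d+h$. Put $\eta_*=1-1/a$, and fix $0<\eta_0<\eta<\eta_*$. Constants $C$ may depend on $a$, $c$, $\eta_0$ and $\eta$.

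**Lemma 7.5** (One coordinate)**.** *There is a Lipschitz function $D:\mathbb R^2\to[-1,1]$, with $D(x,0)=\Gamma(x)$ and $|D(x,h)-D(x',h)|\le2/\min(|x|,|x'|)$, that has the following property. If $\beta$ satisfies the stationarity condition at coordinate $j$, then*

$$|d_j-D(x_j,h_j)|\le(2+|h_j|)\,1\{|h_j|>\eta\}. \tag{10}$$

*Proof.* Given scalars $(x,h)$, consider the solutions $d$ of (2) with $\beta=x-d$, $g=d+h$ and $w=a|x|+|\beta|$. One solution is obtained by minimizing $\frac12(\beta-x-h)^2+\rho_{a|x|}(\beta)$.

The first step in the proof of Lemma 5.2 gives $dg\le1/a$. Since $g-d=h$,

$$\max(|d|,|g|)\le\tfrac12\Big(|h|+\sqrt{h^2+4/a}\Big)\le1+|h|.$$

The middle expression equals 1 at $|h|=\eta_*$. So for $|h|\le\eta$ it is at most some $q<1$. For two solutions with $|h|,|h'|\le\eta$, we have $g'-g=\Delta-(x-x')-(h-h')$, and (4) gives

$$(1-q^2)|\Delta|\le(1+a)|x-x'|+|h-h'|.$$

Hence on $|h|\le\eta$ the solution is unique and Lipschitz. Call it $D(x,h)$, and extend it by clipping $h$ to $[-\eta,\eta]$. Proposition 3.1 identifies $D(x,0)$. The bound for large $|x|$ follows from $|g|\le1/|x|$, and (10) follows from $|d|\le1+|h|$. □

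We next separate the pilot from the design. Put $r=b-\beta^*$ and $A=X^\top X$. Their joint density is proportional to

$$(\det A)^{(n-p)/2}\exp\{-\tfrac12\operatorname{tr}((I+rr^\top)A)\}.$$

Given $r$, the matrix $A$ is therefore Wishart with $n+1$ degrees of freedom and scale $(I+rr^\top)^{-1}$. So we may write

$$\widehat\Sigma=R(I+W_0)R,\qquad R=(I+rr^\top)^{-1/2},\qquad W_0=Z^\top Z/n-I,$$

where $Z$ is an $(n+1)\times p$ standard normal matrix independent of $r$. Marginally, $r$ is a standard normal vector divided by the square root of an independent chi-squared variable with $n-p+1$ degrees of freedom.

Put $\delta=(\log n)^{-1/2}$, so that $p\le C\delta^2n$. With probability tending to one, $\|W_0\|$, $\|W\|$ and $\|r\|$ are at most $C\delta$, and $\|r\|_\infty\le C/(\delta\sqrt n)$. We work on this event. Since $I-R=\vartheta rr^\top$ with $0\le\vartheta\le\frac12$,

$$\|(R-I)v\|_\infty\le C\|v\|/\sqrt n. \tag{11}$$

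For large $n$ and any $f\in\mathbb R^p$, the map $d\mapsto D(x,Wd)+f$ is a contraction, where $D$ acts coordinatewise. Denote its fixed point by $d(\zeta,f)$, and put $h(\zeta,f)=Wd(\zeta,f)$. Let $\mathcal H$ be the set of vectors $f$ with at most $n^{1/3}$ nonzero entries and $\|f\|\le n^{1/6}$.

**Lemma 7.6** (Linearization)**.** *Uniformly in $j$, $\zeta>0$ and $f\in\mathcal H$,*

$$\big|h_j(\zeta,f)-(W_0\Gamma(x))_j\big|\le o_p(1)\,(1+|f_j|).$$

*If $\sup_\zeta\|\Gamma(x)\|^2/p\le M+o_p(1)$, then also $\sup_\zeta\|W_0\Gamma(x)\|_\infty\le\sqrt{2cM}+o_p(1)$.*

*Proof.* Condition on $r$.

*Nets.* Cut the $\zeta$-axis wherever some $|x_j|$ crosses a multiple of $1/n$ not exceeding $n$. This gives at most $pn^2+1$ intervals. On each of them, every function $D(x_j,\cdot)$ varies by at most $C/n$, by Lemma 7.5. The set $\mathcal H$ has a $1/n$-net of size $\exp(Cn^{1/3}\log n)$. Moving $\zeta$ and $f$ to these nets changes $d(\zeta,f)$ and $\Gamma(x)$ by $o(1)$ in Euclidean norm. So it suffices to consider net points.

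*Leaving out one column.* Let $W_0^{(j)}$ be $W_0$ with row and column $j$ set to zero. Define $d^{(j)}(\zeta,f)$ as above, with $W^{(j)}=R(I+W_0^{(j)})R-I$ in place of $W$. It is well defined on the event $\|W_0^{(j)}\|\le C\delta$, and neither this event nor $d^{(j)}$ involves the column $Z_j$.

Let $\omega_j$ be column $j$ of $W_0$ with its $j$th entry set to zero. Given the other columns of $Z$, and on that event, $\omega_j^\top z$ is centered normal with variance at most $(1+C\delta)\|z\|^2/n$, for any $z$ that does not involve $Z_j$.

Write $v=Rd^{(j)}(\zeta,f)$ as

$$v=\Gamma(x)+\big[Rd^{(j)}(\zeta,0)-\Gamma(x)\big]+R\big[d^{(j)}(\zeta,f)-d^{(j)}(\zeta,0)\big].$$

The three terms have norms at most $C\delta\sqrt n$, $C\delta^2\sqrt n$ and $2n^{1/6}$. The first two do not involve $f$, so they take only polynomially many values. By the Gaussian tail bound and a union bound, the inner products of the three terms with $\omega_j$ are uniformly $O(1)$, $O(\delta)$ and $O(n^{-1/6}\sqrt{\log n})$, with probability tending to one. Thus

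$$\omega_j^\top v=\omega_j^\top\Gamma(x)+o(1)=O(1).$$

*Restoring the column.* By (11), $|v_j|\le C(1+|f_j|)$. Hence

$$\|(W-W^{(j)})d^{(j)}\|\le\|W_0\|\,|v_j|+|\omega_j^\top v|\le C(1+|f_j|).$$

The contraction property gives $\|d-d^{(j)}\|\le C(1+|f_j|)$. Now

$$Wd=W_0Rd+(R-I)(I+W_0)Rd+(R-I)d,$$

and by (11) the last two terms are $O(\delta)$ in every coordinate. Replacing $Rd$ by $v$ in the first term, and dropping the diagonal entry of $W_0$, changes coordinate $j$ by at most $C\delta(1+|f_j|)$. So $h_j=\omega_j^\top\Gamma(x)+o(1)(1+|f_j|)$. Finally, $\omega_j^\top\Gamma(x)=(W_0\Gamma(x))_j+O(\delta)$.

*The maximum.* Each coordinate of $\Gamma(x(\zeta))$ has constant sign, absolute value at most 1, and total variation at most 2 in $\zeta$. So for fixed $\epsilon>0$, this curve is covered by at most $2/\epsilon^2+1$ balls of radius $\epsilon\sqrt p$ centered on it. At the centers, the variables $\omega_j^\top\Gamma(x)$ have variance at most $(M+o(1))p/n$, so their absolute maximum is at most $\sqrt{2cM}+o_p(1)$. The differences between net points and centers contribute at most $C\epsilon$, by another union bound. Let $\epsilon\to0$. □

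*Proof of Theorem 7.4.* Put $M=1/a$ for (a) and (b), and $M=M_a$ for (c). In both cases the stated threshold is $2cM=\eta_*^2$. In (c) we may assume $c>0$, since (a) covers $c=0$.

The hypothesis in the last sentence of Lemma 7.6 holds. For $M=1/a$ this is because $\Gamma^2\le1/a$. In the sparse case, the empirical distribution function of $\sqrt n\,b_j$ converges uniformly to the standard normal one, and the functions $t\mapsto\Gamma(vt)^2$ have uniformly bounded variation.

*Step 1: few coordinates are affected by clipping.* Put $\bar h=h(\zeta,0)$ and $\mathcal B=\{j:|\bar h_j|>\eta_0\}$. By Lemma 7.6, $\|\bar h\|_\infty\le C$ with probability tending to one.

Given a vector $d$, set $h=Wd$ and $f=d-D(x,h)$, so that $d=d(\zeta,f)$. Suppose that (10) holds for $j\notin\mathcal B$, and that $|f_j|\le2+|h_j|$ for $j\in\mathcal B$. Outside $\mathcal B$, a nonzero $f_j$ requires $|h_j-\bar h_j|>\eta-\eta_0$. Therefore

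$$|f_j|\le C\,1\{j\in\mathcal B\}+C|h_j-\bar h_j|\qquad\text{for all }j.$$

The contraction property gives $\|h-\bar h\|\le C\delta\|f\|$. It follows that, for large $n$,

$$\|f\|\le C|\mathcal B|^{1/2},\qquad|\operatorname{supp}f|\le2|\mathcal B|. \tag{12}$$

*Step 2: below the threshold.* Choose $\eta_0>\sqrt{2cM}$. By Lemma 7.6, with probability tending to one, $\mathcal B$ is empty for every $\zeta$. By (10) and (12), every stationary point then has $f=0$, so it equals $x-d(\zeta,0)$. This fixed point is continuous in $\zeta$.

*Step 3: a coordinate with two stable states.* Now let $2cM>\eta_*^2$. Take $\eta_0=0.99\,\eta_*$ and $\eta_*<\eta_1<\min(1.1\,\eta_*,\sqrt{2cM})$.

At a point with $\beta_j=t>0$, the partial derivative of $Q$ in $\beta_j$ is $\varphi(t;x_j,h_j)$, where

$$\varphi(t;x,h)=t-x-h+\frac1{ax+t}.$$

Choose $\tau_\circ<1$ close to 1, put $x_\circ=\tau_\circ/a$, and choose $h_\circ$ with $2-\tau_\circ<x_\circ+h_\circ<1/\tau_\circ$. Then $\eta_*<h_\circ<\eta_1$. Put $t_1=1-\tau_\circ$, and take $t_0\in(0,t_1)$ small. On some closed square $\mathcal N\subset(0,1)\times(\eta_*,\eta_1)$ centered at $(x_\circ,h_\circ)$,

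$$\varphi(t_0;x,h)>0>\varphi(t_1;x,h). \tag{13}$$

*Step 4: there are many such coordinates.* We arrange two properties: $\|\Gamma(x)\|^2/p\to\eta_1^2/(2c)$, a value below $M$, and each neighborhood of $x_\circ$ contains a positive fraction of the $x_j$.

In the sparse case, take $\zeta=1/(nv^2)$. A suitable $v$ exists because $\mathbb E\,\Gamma(v\xi)^2$ is continuous and vanishes as $v\to0$. For (b), take $\zeta=1$, so that $\|x-\beta^*\|_\infty\to0$ in probability. Give $\beta^*$ the values $a^{-1/2}$, $x_\circ$ and $0$ in suitable fixed proportions, the second being small and positive.

Put $z=\Gamma(x)$. Decomposing each row of $Z$ along $z$ gives

$$Z^\top Zz=\frac{\|Zz\|^2}{\|z\|^2}\,z+\|Zz\|\Big(I-\frac{zz^\top}{\|z\|^2}\Big)\xi',$$

with $\xi'\sim N(0,I_p)$ independent of $r$ and $Zz$. Hence, uniformly over coordinates,

$$W_0\Gamma(x)=\frac{\eta_1\,\xi'}{\sqrt{2\log n}}+o_p(1).$$

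Let $J=\{j:(x_j,(W_0\Gamma(x))_j)\in\mathcal N\}$. We have $p=n^{1-o(1)}$ and $1-\eta_0^2/\eta_1^2\le0.19$. Lemma 7.6 and binomial counts for the entries of $\xi'$ give, with probability tending to one,

$$J\subseteq\mathcal B,\qquad|\mathcal B|\le n^{1/4},\qquad|J|\ge n^\nu,$$

for any fixed $0<\nu<1-h_\circ^2/\eta_1^2$.

*Step 5: the local minimizers.* For each $j\in J$, impose either $\beta_j\le t_0$ or $\beta_j\ge t_1$. This defines $2^{|J|}$ disjoint closed sets, and $Q$ attains its minimum on each. At such a minimizer, every coordinate either satisfies the stationarity condition or has a binding constraint. In the second case $|d_j|\le1$, so $|f_j|\le2$.

Step 1 therefore applies, and (12) shows that $f\in\mathcal H$. By Lemma 7.6, $h_j=(W_0\Gamma(x))_j+o_p(1)$ at every binding coordinate, uniformly over the $2^{|J|}$ choices. Then (13) shows that moving this coordinate away from its constraint decreases $Q$, which is impossible. So no constraint binds, and all $2^{|J|}$ points are local minimizers of $Q$. □

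## 8. Discussion

**Relation to other estimators.** SCAD and MCP are continuous when their concavity is small enough to leave the objective convex. L-PASSO with a least-squares pilot uses a different mechanism. At an active coordinate of a stationary point, the concavity of the log penalty is $g_j^2/\zeta$, whatever the weight. Lemma 5.2 bounds these residual correlations for all responses at once, so no stationary point has an active coordinate where the penalty is strongly concave. The same bound governs the adaptive LASSO. That estimator never jumps, but by Theorems 6.2 and 7.2 it can be far more sensitive to the response than the LASSO, even in a nearly orthogonal design.

**Limitations.** The exact criterion needs a design of full column rank and a linear pilot. For $p>n$ we treat only a least-squares refit after screening, and the screening step may itself be discontinuous. The LASSO pilot is not covered. Evaluating $\Theta$ from its definition takes $2^{p-1}$ convex problems; we give computable bounds for $\chi$ but no efficient exact method. Theorem 5.3 decides whether jumps exist, but not how large or how likely they are. The thresholds of Section 7 are asymptotic and are proved only for independent Gaussian inputs.
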